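# Asymptotic Optimality under Driftless Constraints: a Short Proof for DPRM\* and Ball-Neighborhood DFMT\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmerling, Janson, and Pavone introduced the planners DPRM\* and DFMT\* for driftless control-affine systems and analyzed their convergence to an optimal path. We give a short proof of their asymptotic optimality theorem, with the same connection radius and the same rate. As in their work, the system is bracket generating and regular with uniform ball-box constants, and some optimal path has weak clearance. The proof consists of a counting argument for nearest-sample distances and one loop invariant. It needs no Poissonization, binomial tail bounds, or regularity of the goal boundary. It covers DPRM\* with ball or box neighborhoods, and DFMT\* with sub-Riemannian balls or with boxes whose parent search is enlarged by a constant factor. For DFMT\* with two equal boxes, we show that a step of the original proof fails, and we prove optimality only up to a constant factor.

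## I. Introduction

A sampling-based motion planner draws random configurations and joins nearby pairs by local trajectories. It is asymptotically optimal if the cost of its output approaches the optimum as the number $n$ of samples grows. Karaman and Frazzoli [2] proved this for PRM\* by covering a good path with a chain of balls, and Janson et al. [3] proved it for the lazy planner FMT\*. Schmerling, Janson, and Pavone [1] carried both planners over to driftless control-affine systems. Their main result, Theorem VI.2 of [1], bounds the probability of exceeding the optimum by a factor $1+\varepsilon$ by
$$O\big(n^{-\eta/D}\log^{-1/D}n\big).$$
Here $D$ is the homogeneous dimension of the system and $\eta\ge0$ tunes the connection radius.

The proof in [1] has three parts. It places two concentric families of balls along a path and counts the empty small balls, using Poissonization together with Poisson and binomial tail bounds. It compares the output of DFMT\* with a chain of samples by a four-case induction. Finally, it enters the goal region using a curvature assumption and a comparison between sub-Riemannian and Euclidean distance.

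The later arguments known to us either keep this machinery or give a different conclusion. The analysis of systems with drift [4] reuses the sampling lemmas of [1]. Solovey et al. [5] replace Poissonization by Markov's inequality in their study of RRT\*, but the exponent in the resulting bound tends to zero with $\varepsilon$. The dispersion argument of [6] needs a radius much larger than the largest empty ball, whereas here the two have the same order. Percolation [7] allows smaller radii in Euclidean space, at the price of a constant factor in path length.

*Statement of Contributions:* We simplify all three parts, under the assumptions of Section III.

1. We take the nearest sample to each of a sequence of points on the path. A union bound over integer vectors controls the sum of the resulting distances. No second family of balls is needed, and the excess length is $O(\log^{-1/D}n)$ rather than a fixed tolerance.
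2. We show that at each of these samples, the local minimization in DFMT\* is a minimization over the entire open set. One invariant then replaces the case analysis.
3. We use only that the goal region is open. Two hypotheses of [1] become unnecessary.

Two choices of neighborhood appear in [1]: sub-Riemannian balls, used in its experiments, and enclosing boxes, used in its pseudocode. For DPRM\* we treat both. For DFMT\* we prove the full theorem with balls, and with boxes when the box searched for parents is enlarged by a constant factor. With two equal boxes we obtain optimality only up to a constant factor. The proof in [1] does not cover that version either (Section VI-B).

Several ingredients are borrowed. The chain of balls comes from [2], and its spacing and the first of our two union bounds come from [1]. Loop erasure and counting integer vectors are standard devices in discrete probability. The invariant follows Lemma 1 of Hart, Nilsson, and Raphael [8] and, most closely, the analysis of FMT\* *without obstacles* in [3, Theorem 3.2]. The comparison with the vertex being expanded appears there and in the fourth case of [1]. Our observation is that this argument works in the presence of obstacles once it is restricted to the chosen samples.

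*Organization:* Sections II and III fix the geometry and the planning problem. Section IV proves the sampling estimate, and Section V recalls the algorithms. Section VI proves asymptotic optimality and discusses equal boxes. Section VII concludes.

## II. Background Material

Let the configuration space $\mathcal M\subset\mathbb R^N$ be connected and open, and let $\mu$ denote Lebesgue measure. We consider the system $\Sigma$ given by
$$\dot x(t)=\sum_j g_j(x(t))\,u_j(t),\qquad u(t)\in U.$$
The vector fields $g_j$ are smooth. The control set $U$ is compact and symmetric, and $0$ is interior to its convex hull. A *path* is a solution $x:[0,T]\to\mathcal M$.

### A. Arc Length and Sub-Riemannian Distance

Write $\ell(x)$ for the Euclidean arc length of a path. Let $d(p,v)$ be the infimum of $\ell$ over paths from $p$ to $v$. Then $d$ is symmetric, satisfies the triangle inequality, and dominates Euclidean distance. We use open balls $B(p,t)=\{v:d(p,v)<t\}$.

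We need the Chow–Rashevskii theorem [9], [10]: *if the $g_j$ and their iterated Lie brackets span $\mathbb R^N$ at every point, then $d$ is finite and induces the usual topology on $\mathcal M$.*

### B. Privileged Coordinates

Suppose also that every point is regular, meaning that the span of the brackets of length at most $k$ has locally constant dimension for each $k$. These dimensions determine integer weights $w_1,\dots,w_N\ge1$, and we set $D=\sum_i w_i$.

As in [1], privileged coordinates at $p$ are obtained from orthonormal affine coordinates $q_1,\dots,q_N$ centered at $p$ by a triangular polynomial substitution
$$\zeta_i=q_i+P_i(q_1,\dots,q_{i-1}),\qquad P_i(0)=0. \tag{1}$$
Put $\|v\|_p=\max_i|\zeta_i(v)|^{1/w_i}$. The ball-box theorem [9] provides positive constants $a,A,\sigma$ such that
$$a\|v\|_p\le d(p,v)\le A\|v\|_p\quad\text{whenever } d(p,v)<\sigma. \tag{2}$$
Following [1], we assume that the same constants work for all $p$. They are called $a_{\min},A_{\max},\sigma_{\min}$ there.

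The local coordinate box is $\mathrm{Box}(p,t)=\{v\in B(p,\sigma):\|v\|_p<t\}$. By (2), for $r\le\sigma$,
$$B(p,r)\subset \mathrm{Box}(p,r/a)\subset B(p,Ar/a). \tag{3}$$
The following consequence of (1) and (2) is proved in the Appendix.

**Lemma II.1 (Ball volume).** *If $0<t<\sigma$ and $\mathcal M$ contains the closed Euclidean ball of radius $t$ about $p$, then $\mu(B(p,t))\ge(t/A)^D$.*

## III. Problem Formulation

Let $\mathcal M_{\rm obs}$ be closed in $\mathcal M$, and let $\mathcal M_{\rm free}=\mathrm{cl}(\mathcal M\setminus\mathcal M_{\rm obs})$ have finite positive measure. We are given a start $x_{\rm init}\in\mathcal M_{\rm free}$ and an open goal region $\mathcal M_{\rm goal}\subset\mathcal M_{\rm free}$. A path is *feasible* if it starts at $x_{\rm init}$, stays in $\mathcal M_{\rm free}$, and ends in $\mathrm{cl}(\mathcal M_{\rm goal})$. The task is to find a feasible path of least length.

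*1) Assumptions on system:* The $g_j$ are bracket generating, every point is regular, and (2) holds with uniform constants. We call these assumptions $A_\Sigma$. The fourth system assumption of [1], a uniform range for its distance comparison, is not needed.

*2) Assumptions on problem parameters:* A path has *strong clearance* if it stays at Euclidean distance at least some $\delta>0$ from $\mathcal M_{\rm obs}$. By compactness, we may decrease $\delta$ so that the path also stays that far from $\mathbb R^N\setminus\mathcal M$.

A feasible path $x$ has *weak clearance* if there is a homotopy $\psi$ with fixed endpoints and $\psi(0)=x$ such that $\psi(\alpha)$ is a path with strong clearance for every $\alpha\in(0,1]$, and $\ell(\psi(\alpha))\to\ell(x)$ as $\alpha\to0$. We make no assumption on the boundary of $\mathcal M_{\rm goal}$.

Throughout, the vertex set $V$ consists of $x_{\rm init}$ and $n$ independent uniform samples from $\mathcal M_{\rm free}$. For a fixed $\eta\ge0$, the connection radius is that of [1]:
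$$r_n=4A(1+\eta)^{1/D}\left(\frac{\mu(\mathcal M_{\rm free})}{D}\right)^{1/D}\left(\frac{\log n}{n}\right)^{1/D}.$$
Implied constants may depend on any fixed data, but not on $n$.

## IV. Probabilistic Exhaustivity

In this section we show that a path with strong clearance can be followed by a chain of samples with little extra length. The idea is that a nearest sample at distance $e$ from a point certifies an empty ball of radius $e$. If these distances have a large sum, then some union of balls of large volume is empty. After rounding the radii, there are too few such unions for this to be likely.

**Theorem IV.1 (Probabilistic exhaustivity).** *Assume $A_\Sigma$, and let $x:[0,T]\to\mathcal M_{\rm free}$ be a path of length $L>0$ with strong clearance. There is a constant $C$ such that, with probability $1-O(n^{-\eta/D}\log^{-1/D}n)$, some waypoints $y_0,\dots,y_K\in V$ satisfy:*

*(a) $d(y_{i-1},y_i)<r_n$ for $1\le i\le K$;*

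*(b) $\sum_{i=1}^K d(y_{i-1},y_i)\le L+C\log^{-1/D}n$;*

*(c) every waypoint is within distance $r_n/4$ of the path, with $y_0\in B(x(0),r_n/4)$ and $y_K\in B(x(T),r_n/4)$. If $x(0)=x_{\rm init}$, then $y_0=x_{\rm init}$.*

*Proof.* Take $n$ so large that $r=r_n$ is smaller than $\sigma$ and the clearance $\delta$. Put
$$m=\lfloor 2L/r\rfloor+1,\qquad s=A\big(3\mu(\mathcal M_{\rm free})/n\big)^{1/D}.$$

*Centers.* Set $\tau_0=0$. While $\tau_i<T$, let $\tau_{i+1}$ be the **last** time in $[\tau_i,T]$ at which $x$ is at distance at most $r/2$ from $x(\tau_i)$. Write $p_i=x(\tau_i)$. By continuity, $\tau_{i+1}>\tau_i$, and $d(p_i,p_{i+1})=r/2$ unless $\tau_{i+1}=T$. The construction therefore stops at $\tau_K=T$ with $K\le m$. After time $\tau_{i+1}$ the path stays farther than $r/2$ from $p_i$. Hence the balls $B(p_i,r/4)$ with $i<K$ are disjoint.

*Empty balls.* The samples all miss a set $S\subset\mathcal M_{\rm free}$ with probability at most $\exp(-n\mu(S)/\mu(\mathcal M_{\rm free}))$. By Lemma II.1, any fixed disjoint balls centered on $x$, with radii $0\le t_i\le r/4$, satisfy
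$$\mathbb P(\text{none of the balls meets }V)\le\exp\Big(-3\sum_i (t_i/s)^D\Big). \tag{4}$$
Let $y_i$ be a vertex nearest to $p_i$, and let $e_i=d(p_i,y_i)$. Since $3(r/4s)^D=\frac{1+\eta}{D}\log n$, applying (4) to one ball at a time gives
$$\mathbb P\Big(\max_{i\le K} e_i\ge r/4\Big)\le(m+1)\,n^{-(1+\eta)/D}. \tag{5}$$

*Counting.* Suppose that every $e_i<r/4$ but $\sum_{i<K}e_i\ge2ms$. Then $\sum_{i<K}\lfloor e_i/s\rfloor\ge 2m-K\ge m$. So there are integers $0\le k_i\le e_i/s$, for $i<K$, whose sum is exactly $m$. The balls $B(p_i,k_is)$ have radii below $r/4$, are disjoint, and contain no vertex.

For each fixed vector $(k_i)$ with sum $m$ and all $k_is<r/4$, these balls are empty with probability at most $e^{-3m}$, by (4) and $k_i^D\ge k_i$. There are at most $\binom{m+K-1}{m}\le4^m$ such vectors. Thus
$$\mathbb P\Big(\max_{i\le K} e_i<r/4\ \text{ and }\ \sum_{i<K}e_i\ge2ms\Big)\le4^me^{-3m}\le e^{-m}. \tag{6}$$
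Since $m=\Theta((n/\log n)^{1/D})$, the bounds (5) and (6) sum to $O(n^{-\eta/D}\log^{-1/D}n)$.

*Length.* Outside these two events, (c) holds, and
$$d(y_{i-1},y_i)\le e_{i-1}+d(p_{i-1},p_i)+e_i<r,$$
which is (a). Summing over $i$ bounds the length of the chain by $L+4ms+r/4$. Finally, $ms\le 2Ls/r+s$ and $s/r=\Theta(\log^{-1/D}n)$, which gives (b). ∎

**Remark IV.2.** This implies the tracing statement of [1, Theorem IV.5]. For fixed $\varepsilon>0$, the bound in (b) is eventually below $(1+\varepsilon)L$. By (a) and (c), every point of a shortest path between consecutive waypoints is within $3r_n/4$ of $x$. If $L=0$, the single waypoint nearest to $x(0)$ suffices, by (4).

## V. Sampling-Based Algorithms for Driftless Control-Affine Systems

We recall the two planners of [1]. An *edge* between two vertices is a shortest path ignoring obstacles, supplied by a steering routine. It is *collision-free* if it avoids $\mathcal M_{\rm obs}$. We write $c_n$ for the cost of the output, with $c_n=\infty$ on failure.

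The goal test accepts $\mathrm{cl}(\mathcal M_{\rm goal})$, matching the definition of feasibility. This convention matters only when the optimal cost is zero, where, as in [1], the planner stops at once.

DPRM\* joins each vertex $z$ to every vertex in a neighborhood $\mathcal N(z)$ for which the edge is collision-free. It returns a shortest path from $x_{\rm init}$ to the goal in the resulting graph.

DFMT\* grows a tree in which each vertex $v$ has a cost-to-come $c(v)$. It keeps a set $W$ of unattached vertices and a set $H$ of open vertices. It makes two neighborhood queries, which we denote by $\mathcal N$ and $\mathcal N'$.

> **Algorithm 1 (DFMT\*).**
> 1. Set $W=V\setminus\{x_{\rm init}\}$, $H=\{x_{\rm init}\}$, and $c(x_{\rm init})=0$.
> 2. If $H$ is empty, fail. Otherwise choose $z\in H$ of least cost. If $z$ passes the goal test, return the tree path to $z$.
> 3. For each $v\in W\cap\mathcal N(z)$, choose $y\in H\cap\mathcal N'(v)$ minimizing $c(y)+d(y,v)$. If the edge from $y$ to $v$ is collision-free, attach $v$ to $y$ and set $c(v)=c(y)+d(y,v)$.
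> 4. Move the newly attached vertices from $W$ to $H$. Remove $z$ from $H$ and call it *closed*. Go to step 2.

We call the neighborhoods *admissible* if there is a constant $\Lambda\ge1$ such that, for all large $n$:

- **(N1)** $B(z,r_n)\subset\mathcal N(z)\subset B(z,\Lambda r_n)$.
- **(N2)** If $v\in\mathcal N(z)$ and $d(h,v)\le d(z,v)$, then $h\in\mathcal N'(v)$.

The main example is the ball version of [1, Sections VI-B and VII]. There both queries return the ball of radius $r_n$, which may be open or closed. By (3), boxes are also admissible if we take
$$\mathcal N(z)=\mathrm{Box}(z,r_n/a),\qquad \mathcal N'(v)=\mathrm{Box}(v,\Lambda r_n/a),\qquad \Lambda=A/a.$$

## VI. Asymptotic Optimality of DFMT\* and DPRM\*

### A. Main Results

We first show, deterministically, that DFMT\* does at least as well as any chain of short steps that stays away from obstacles.

**Lemma VI.1 (Waypoint comparison).** *Assume (N1) and (N2). Let $y_0=x_{\rm init},y_1,\dots,y_K\in V$, with $y_K\in\mathcal M_{\rm goal}$. Suppose that $d(y_{i-1},y_i)<r_n$ for $1\le i\le K$, and that no ball $B(y_i,\Lambda r_n)$ meets $\mathcal M_{\rm obs}$. Then DFMT\* returns a path of cost at most $\sum_{i=1}^Kd(y_{i-1},y_i)$.*

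*Proof.* Suppose step 3 examines a waypoint $v$. Any $h\in H$ with $d(h,v)>d(z,v)$ is a strictly worse parent than $z$, because also $c(h)\ge c(z)$. All other vertices of $H$, including $z$, are candidates by (N2). So the chosen parent is optimal over all of $H$. Its edge has length at most $d(z,v)<\Lambda r_n$ and is therefore collision-free. Thus a waypoint is attached as soon as it is examined, with
$$c(v)=\min_{h\in H}\{c(h)+d(h,v)\}. \tag{7}$$

Put $L_i=\sum_{k=1}^i d(y_{k-1},y_k)$. We show that at the start of every iteration,
$$\text{each attached waypoint } y_i \text{ satisfies } c(y_i)\le L_i.$$
This is true initially. Assume it at the start of some iteration, and let $y_j$ be the first waypoint that is not closed. It exists because a goal vertex is never closed.

We have $y_j\in H$. Indeed, either $j=0$, or $y_j\in\mathcal N(y_{j-1})$ by (N1), so that $y_j$ was attached no later than the iteration that closed $y_{j-1}$. Hence step 2 does not fail, and
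$$c(z)\le c(y_j)\le L_K. \tag{8}$$
Any waypoint $y_i$ attached in this iteration has $i>j$. By (7) and the triangle inequality,
$$c(y_i)\le c(y_j)+d(y_j,y_i)\le L_i,$$
so the invariant is preserved.

Each completed iteration closes a vertex, so the algorithm stops. It cannot fail, and (8) bounds the cost it returns. ∎

Combining the lemma with Theorem IV.1 gives the comparison with continuous paths.

**Theorem VI.2 (DFMT\* cost comparison).** *Assume $A_\Sigma$, and let $x$ be a feasible path with strong clearance. Run DFMT\* with radius $r_n$ and admissible neighborhoods. For each fixed $\varepsilon>0$,*
$$\mathbb P\big(c_n>(1+\varepsilon)\ell(x)\big)=O\big(n^{-\eta/D}\log^{-1/D}n\big).$$

*Proof.* If $\ell(x)=0$, then $c_n=0$. Assume $\ell(x)>0$. Since $d$ induces the usual topology, there are arbitrarily short paths from the endpoint of $x$ into $\mathcal M_{\rm goal}$. Append one that is shorter than both $\varepsilon\ell(x)$ and half the clearance of $x$. The extended path has length $L<(1+\varepsilon)\ell(x)$ and some clearance $\delta>0$. Because the goal is open, it contains a ball of some radius $\gamma>0$ about the new endpoint.

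Apply Theorem IV.1 to the extended path, with $n$ so large that
$$r_n<\gamma,\qquad(\Lambda+1)r_n<\delta,\qquad L+C\log^{-1/D}n<(1+\varepsilon)\ell(x).$$
By the first two inequalities, the waypoints satisfy the hypotheses of Lemma VI.1. By the third, their chain is shorter than $(1+\varepsilon)\ell(x)$. ∎

**Theorem VI.3 (DFMT\* asymptotic optimality).** *Assume $A_\Sigma$, and suppose that an optimal path, of length $c^*$, has weak clearance. Run DFMT\* with radius $r_n$ and admissible neighborhoods, for example sub-Riemannian balls. For each fixed $\varepsilon>0$,*
$$\mathbb P\big(c_n>(1+\varepsilon)c^*\big)=O\big(n^{-\eta/D}\log^{-1/D}n\big).$$

*Proof.* If $c^*=0$, then $c_n=0$. Otherwise, weak clearance provides a feasible path with strong clearance and length at most $\sqrt{1+\varepsilon}\,c^*$. Apply Theorem VI.2 to it with tolerance $\sqrt{1+\varepsilon}-1$. ∎

**Corollary VI.4 (DPRM\* asymptotic optimality).** *Assume $A_\Sigma$, and suppose that an optimal path has weak clearance. The bound of Theorem VI.3 holds for DPRM\* whenever $\mathcal N(z)\supset B(z,r_n)$ for all $z$ and all large $n$. In particular, it holds for balls and for the boxes $\mathrm{Box}(z,r_n/a)$.*

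*Proof.* Every edge used by DFMT\* with open ball neighborhoods is collision-free and shorter than $r_n$, so it belongs to the roadmap. The output of DPRM\* therefore costs no more. ∎

### B. Discussion

The pseudocode in [1] uses the same box for both queries, $\mathcal N=\mathcal N'=\mathrm{Box}(\cdot,r_n/a)$. This choice can violate (N2). It also breaks the proof in [1]. The fourth case in the proof of its Theorem VI.1 uses $d(z,y_m)\le r_n$, whereas membership in a box gives only $d(z,y_m)\le Ar_n/a$.

In fact, the waypoint comparison is false for equal boxes. Take unconstrained motion in the plane, with no obstacles, $a=1$, and radius $15.5$. The boxes are then squares of half-side $15.5$. Let the vertices be
$$y_i=(8i,6i)\quad(0\le i\le3),\qquad z=(9,4),$$
with start $y_0$ and a small goal disk about $y_3$. The chain $y_0,\dots,y_3$ has three steps of length $10$.

The first iteration attaches only $y_1$ and $z$. The second expands $z$, since $\sqrt{97}<10$, and examines $y_3$. The square about $y_3$ contains $z$ but not $y_1$, so the returned cost is $\sqrt{97}+\sqrt{421}>30$.

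This example refutes the deterministic step, not the asymptotic statement. For equal boxes we can prove the following weaker bound. Since box membership need not be symmetric, we admit $z$ as a candidate parent in step 3, which could otherwise have no candidate.

**Proposition VI.5 (Equal boxes).** *Assume $A_\Sigma$, and suppose that an optimal path has weak clearance. Run DFMT\* with $\mathcal N=\mathcal N'=\mathrm{Box}(\cdot,r_n/a)$, always admitting $z$ as a candidate parent. For each fixed $\varepsilon>0$,*
$$\mathbb P\big(c_n>(A/a)(1+\varepsilon)c^*\big)=O\big(n^{-\eta/D}\log^{-1/D}n\big).$$

The proof is in the Appendix. In an implementation, the factor $A/a$ can be avoided by enlarging the second box as in Section V, or by discarding from the first query every $v$ with $d(z,v)\ge r_n$. Both changes give admissible neighborhoods.

## VII. Conclusions

Under $A_\Sigma$ and weak clearance, the optimality guarantee of [1], with its radius and rate, follows from one counting estimate and one loop invariant. This holds for DPRM\* and for DFMT\* with admissible neighborhoods. The geometry enters those two arguments only through the metric, its topology, and a lower bound on the volume of small balls. We do not know whether the factor $A/a$ in Proposition VI.5 can be removed.

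## References

[1] E. Schmerling, L. Janson, and M. Pavone, "Optimal sampling-based motion planning under differential constraints: the driftless case," *Proc. IEEE ICRA*, 2015. arXiv:1403.2483.

[2] S. Karaman and E. Frazzoli, "Sampling-based algorithms for optimal motion planning," *Int. J. Robotics Research*, vol. 30, 2011. arXiv:1105.1186.

[3] L. Janson, E. Schmerling, A. Clark, and M. Pavone, "Fast Marching Tree: a fast marching sampling-based method for optimal motion planning in many dimensions," *Int. J. Robotics Research*, vol. 34, 2015. arXiv:1306.3532.

[4] E. Schmerling, L. Janson, and M. Pavone, "Optimal sampling-based motion planning under differential constraints: the drift case with linear affine dynamics," arXiv:1405.7421.

[5] K. Solovey, L. Janson, E. Schmerling, E. Frazzoli, and M. Pavone, "Revisiting the asymptotic optimality of RRT\*," arXiv:1909.09688.

[6] L. Janson, B. Ichter, and M. Pavone, "Deterministic sampling-based motion planning: optimality, complexity, and performance," arXiv:1505.00023.

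[7] K. Solovey and M. Kleinbort, "The critical radius in sampling-based motion planning," arXiv:1709.06290.

[8] P. E. Hart, N. J. Nilsson, and B. Raphael, "A formal basis for the heuristic determination of minimum cost paths," *IEEE Trans. Systems Science and Cybernetics*, vol. 4, no. 2, 1968.

[9] A. Bellaïche, "The tangent space in sub-Riemannian geometry," in *Sub-Riemannian Geometry*, Birkhäuser, 1996.

[10] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*, American Mathematical Society, 2002.

## Appendix

**Proof of Lemma II.1.** The coordinate map (1) is a diffeomorphism of $\mathbb R^N$ with Jacobian determinant $\pm1$. So the set $Q=\{v\in\mathbb R^N:\|v\|_p<t/A\}$ is connected, contains $p$, and has volume $2^N(t/A)^D$.

It remains to see that $Q\subset B(p,t)$. If not, connectedness gives a point $v\in Q$ on the boundary of $B(p,t)$. This point lies in the closed Euclidean ball of radius $t$ about $p$, hence in $\mathcal M$, and $d(p,v)=t$ by continuity. Then (2) gives $t\le A\|v\|_p<t$, a contradiction. ∎

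**Proof of Proposition VI.5.** By (3), condition (N1) holds with $\Lambda=A/a$. Take waypoints as in Lemma VI.1, and suppose step 3 examines a waypoint $v$. The chosen parent is no worse than $z$ and has cost at least $c(z)$. Its edge therefore has length at most $d(z,v)<\Lambda r_n$ and is collision-free.

Let $h\in H$. If $d(h,v)<r_n$, then $h$ is a candidate. Otherwise,
$$c(z)+d(z,v)\le c(h)+\Lambda r_n\le c(h)+\Lambda d(h,v).$$
In both cases $c(v)\le c(h)+\Lambda d(h,v)$. With this inequality in place of (7), the same induction gives $c(y_i)\le\Lambda L_i$ for every attached waypoint, and $c_n\le\Lambda L_K$. The proofs of Theorems VI.2 and VI.3 then apply with the extra factor $\Lambda$. ∎
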